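# The Exchange Rate Between Priority Classes in a Strategic Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an observable M/M/1 queue in which class $A$ has preemptive priority over class $B$, service rates depend on the class, and customers may balk or renege. We ask how many $B$-customers an $A$-customer is worth in equilibrium. We answer with explicit weights that do not depend on rewards or costs. For all parameters, the equilibrium agrees with the resulting additive score rule outside a band of width at most $\frac18\log(1+\lambda_A/\mu_B)$. Far back in the queue, the weights converge to the ratio of the mean service times if the load of class $A$ is at most one. In overload, unequal service rates give a different limit.

We then fix $r=\mu_A/\mu_B\ne1$ and determine the error of the best linear approximation of the equilibrium threshold. Away from critical load it is bounded, uniformly in rewards and costs. At critical load it is asymptotic to $\frac{|r-1|}{4}\log m$ as $m\to\infty$, where $m$ is the longest $A$-queue that a $B$-customer tolerates. If, in addition, the balking threshold of class $A$ is at least $2m$, the best linear rule loses the waiting cost of about $\frac{(r-1)^2}{32}\log^2m$ services of class $A$, whereas the score rule loses a bounded amount.

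## 1 Introduction

### 1.1 The Problem

A low-priority customer who is deciding whether to keep waiting sees two kinds of people ahead of her. Some belong to her own class $B$, and the others to a class $A$ whose future members will also overtake her. How should she add them up?

If the two classes have the same service rate, she should simply count heads (Afèche and Sarhangian, 2026). If the rates differ, the obvious guess is to weight each customer by the mean service time, which would make the equilibrium threshold linear. D'Andrea and Scarsini (2025) computed the threshold recursively and showed that it can be arbitrarily far from every linear function. This could suggest that no useful exchange rate between the classes exists. We show that one exists, and that it depends on the position of the $A$-customer in the queue.

### 1.2 Our Contribution

Let $\rho=\lambda_A/\mu_A$ be the load of class $A$, and let $\pi_k=\rho^k/(1+\rho+\dots+\rho^k)$ be the blocking probability of an M/M/1/$k$ queue with that load. Give every $B$-customer weight one, and give the $A$-customer who has $k$ customers ahead of him the weight
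$$
w_k=\frac{\log(1+\lambda_A\pi_k/\mu_A)}{\log(1+\lambda_A\pi_k/\mu_B)}. \tag{1.1}
$$
The *score* of a $B$-customer is the total weight of herself and everybody ahead of her.

Our main result (Theorem 3.3) provides an explicit number $L$ such that, in equilibrium, she stays if her score is at most $L$ and leaves if it exceeds $L+\frac18\log(1+\lambda_A/\mu_B)$. This holds for all parameters. In particular, whenever $\lambda_A\le2979\,\mu_B$, it gives the equilibrium in closed form to within one $B$-customer.

The weights are monotone in $k$. With $r=\mu_A/\mu_B$, they converge to $1/\sigma$, where
$$
\sigma=\begin{cases} r&\text{if }\rho\le1,\\[1mm] \dfrac{\log(1+r(\rho-1))}{\log\rho}&\text{if }\rho>1.\end{cases} \tag{1.2}
$$
So weighting by mean service times is asymptotically right up to critical load and, if $r\neq1$, wrong beyond it. For instance, if $\rho=2$ and $r=3$, a $B$-customer brings the work of three $A$-customers but is worth only two of them in the limit.

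Next we find how far the threshold is from linear when $r$ is fixed (Theorem 4.2). Let $m$ be the longest $A$-queue that a $B$-customer tolerates, let $q=\min\{\rho,1/\rho\}$, and let $n=1+q+\dots+q^m$. The error of the best linear approximation is at most $\frac{|r-1|}4\log n+O(1)$. This bound is attained up to $O(\log\log n)$ when $n$ is large, uniformly in all the other parameters. Thus, for a fixed ratio of service rates, large errors occur only near critical load.

Finally, we measure the nonlinearity in terms of payoffs (Theorem 5.1). At critical load, when the balking threshold of class $A$ is at least $2m$, we find the exact asymptotics of the loss from the best linear rule. We also show that the loss from the score rule is bounded.

### 1.3 Related Literature

Strategic balking in an observable queue goes back to Naor (1969). Hassin (1985) studied customers who renege because later arrivals overtake them. Chen and Kulkarni (2007) considered joining decisions with two priority classes and no reneging. Hassin and Haviv (2003) survey the field.

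Afèche and Sarhangian (2026) solved the two-class game with reneging when the service rates are equal. Their head-count rule is the case $r=1$ of our score rule.

The closest work is D'Andrea and Scarsini (2025). We take from it the model, the existence and threshold form of the equilibrium, the Bellman equations, and the definition of the approximation error. Their Proposition 5.2 shows that this error is unbounded, using a sequence of games in which $r\to\infty$. Their Theorem 5.3 places the threshold between two lines of slope $-r$, whose distance grows linearly with the reward of class $B$. These results do not say whether the error is bounded for fixed $r$. Our lines have slope $-\sigma$, and for fixed $r\ne1$ their distance is optimal to first order as $n\to\infty$. Our Lemma 3.1 is a reformulation of their recursion, in terms of partial sums that they use for equal rates.

The method belongs to the theory of Abel's functional equation, for which see Szekeres (1958) and Kuczma et al. (1990). Logarithmic corrections are familiar in the asymptotics of iterated maps (de Bruijn, 1958, Chapter 8), and Curtright et al. (2011) approximate continuous iterates by series methods. Here the map is piecewise linear and the error must be controlled along a whole orbit. We do so with a telescoping argument and the lemma of Hoeffding (1963).

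### 1.4 Organization of the Paper

Section 2 sets up the game. Section 3 derives the score rule. Section 4 treats linear approximation, and Section 5 the payoff lost by linear rules. The appendix contains an elementary estimate.

### 1.5 Notation

Logarithms are natural. We write $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$, and $[x]_{-1}^N=\max\{-1,\min\{N,x\}\}$. The $j$-th iterate of a map $F$ is $F^j$. **Constants in $O(\cdot)$ depend on $r$ only.**

## 2 The Model

Customers of class $\theta\in\{A,B\}$ arrive at a single server in a Poisson stream of rate $\lambda_\theta>0$ and need an exponential service of rate $\mu_\theta$. All arrival streams and service times are independent. A $\theta$-customer pays $C_\theta>0$ per unit of time in the system and earns $R_\theta>0$ if her service is completed.

Class $A$ preempts class $B$, and each class is served in order of arrival. Everybody observes the queue and may leave at any time, with continuation payoff zero. Simultaneous decisions are taken from the back of the queue to the front, and indifferent customers stay.

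An $A$-customer joins if and only if he finds fewer than $N=\lfloor R_A\mu_A/C_A\rfloor$ customers of his class, and he never reneges. We assume $N\ge1$. We choose units of time and money so that $\mu_A=C_B=1$. The problem of class $B$ then depends only on $N$ and
$$
\rho=\frac{\lambda_A}{\mu_A},\qquad r=\frac{\mu_A}{\mu_B},\qquad R=\frac{R_B\mu_A}{C_B}.
$$

We follow a $B$-customer named Beatrice. Her state is $(a,b)$ when $a\in\{0,\dots,N\}$ customers of class $A$ and $b\ge0$ customers of class $B$ are ahead of her. We call $b$ her *level*. Put $V=U^+$ and $V(0,-1)=R$, where
$$
U(a,b)=\begin{cases}
\dfrac{-r+r\rho V(1,b)+V(0,b-1)}{1+r\rho}&a=0,\\[3mm]
\dfrac{-1+\rho V(a+1,b)+V(a-1,b)}{1+\rho}&0<a<N,\\[3mm]
-1+V(N-1,b)&a=N.
\end{cases} \tag{2.1}
$$
These are the Bellman equations of Beatrice's stopping problem when nobody ahead of her reneges. Given $V(0,b-1)$, the problem at level $b$ has finitely many states and ends almost surely under every policy. Hence the solution is unique.

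**Theorem 2.1** (D'Andrea and Scarsini, 2025, Theorem 3.2, Remark 3.3, Propositions 3.5 and 3.6). *The game has exactly one symmetric Markov perfect equilibrium in stationary strategies. In it, Beatrice's payoff is $V$, and she stays in state $(a,b)$ if and only if $U(a,b)\ge0$. Equivalently, she stays if and only if $a\le K(b)$, where $K$ is a weakly decreasing function with values in $\{-1,\dots,N\}$.*

We write $v_b=V(0,b)$. We let $J(a)$ be the number of levels $b$ with $K(b)\ge a$. This is the largest number of $B$-customers who are willing to wait behind $a$ customers of class $A$.

## 3 Equilibrium Scores

We first reduce the equilibrium to the iteration of one map. For $0\le k\le N$, let
$$
s_k=\sum_{j=0}^k\rho^j,\qquad D_k=\sum_{j=0}^{k-1}s_j,\qquad
g_k=\begin{cases}\rho^{k+1}/s_k&k<N,\\0&k=N,\end{cases}
$$
and set $D_{N+1}=\infty$. For $k<N$ we have
$$
g_k=\rho-1+\frac1{s_k},\qquad s_k(1+g_k)=s_{k+1},\qquad w_k=\frac{\log(1+g_k)}{\log(1+rg_k)}. \tag{3.1}
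$$
In particular, $\rho=g_0>g_1>\dots>g_N=0$. Define $H_k(v)=s_k+g_k(v-D_k)$ and
$$
h(v)=H_k(v)\ \text{ for }v\in[D_k,D_{k+1}),\qquad F(v)=v+rh(v).
$$
By (3.1), $h$ is continuous, nondecreasing, and concave. So $F$ is an increasing bijection from $[0,\infty)$ to $[r,\infty)$.

**Lemma 3.1.** *If $v_{b-1}<r$, then $K(b)=-1$ and $v_b=0$. Otherwise $F(v_b)=v_{b-1}$ and $D_{K(b)}\le v_b<D_{K(b)+1}$. Consequently, Beatrice stays in state $(a,b)$ if and only if*
$$
F^{b+1}(D_a)\le R. \tag{3.2}
$$

*Proof.* If $v_{b-1}<r$, then $V(\cdot,b)=0$ solves (2.1), with $U(\cdot,b)<0$.

Suppose that $v_{b-1}\ge r$, and let $v=F^{-1}(v_{b-1})$. Let $D$ be the continuous function that vanishes on $(-\infty,0]$, has slope $s_k$ on $[k,k+1]$ for $0\le k<N$, and has slope $s_N$ on $[N,\infty)$. Put $d(x)=D(x+1)-D(x)$. Then
$$
h(D(x))=d(x)\quad(x\ge0),\qquad d(x)-\rho\,d(x-1)=\min\{1,(x+1)^+\}\quad(x\le N).
$$
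Indeed, both identities hold at integers, and all terms are affine between consecutive integers.

Let $x\in[0,N]$ satisfy $D(x)=\min\{v,D_N\}$, so that $h(v)=d(x)$. We check that
$$
V(a,b)=D(x-a)+v-D(x)
$$
solves (2.1). For $a=0$,
$$
(1+r\rho)(U-V)=v_{b-1}-v-r\bigl(1+\rho\,d(x-1)\bigr)=v_{b-1}-F(v)=0.
$$
For $0<a<N$,
$$
(1+\rho)(U-V)=d(x-a)-\rho\,d(x-a-1)-1=\min\{1,(x-a+1)^+\}-1.
$$
For $a=N$, the difference $U-V=d(x-N)-1$ also equals the last expression.

Thus $U=V\ge0$ if $a\le x$. If $a>x$, then $x<N$ and $v=D(x)$, so $U<V=0$. This proves that $v_b=v$ and $K(b)=\lfloor x\rfloor$.

In both cases, Beatrice stays if and only if $v_{b-1}\ge F(D_a)$. Moreover, for $y>0$ and $j\ge0$, we have $v_j\ge y$ if and only if $v_{j-1}\ge F(y)$. Applying this $b$ times gives (3.2). ∎

**Remark 3.2.** The equilibrium is therefore exactly additive in $a$ and $b$. By the classical construction, the function $\Phi^*(v)=v/r$ on $[0,r]$ extends to a strictly increasing solution of Abel's equation $\Phi^*(F(v))=\Phi^*(v)+1$. Condition (3.2) then reads $\Phi^*(D_a)+b+1\le\Phi^*(R)$. However, evaluating $\Phi^*$ amounts to running the recursion. We replace it by an explicit function whose errors do not accumulate.

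Let $W(a)=\sum_{k<a}w_k$, and define
$$
\Phi(v)=\begin{cases}
W(k)+\dfrac{\log\bigl(H_k(v)/s_k\bigr)}{\log(1+rg_k)}&D_k\le v<D_{k+1},\ k<N,\\[3mm]
W(N)+\dfrac{v-D_N}{rs_N}&v\ge D_N.
\end{cases}
$$
By (3.1), $\Phi$ is continuous and strictly increasing, and $\Phi(D_a)=W(a)$. Set
$$
L=\Phi(R),\qquad \eta_a=\min\Bigl\{\tfrac18\log(1+rg_a),\ 1+\tfrac18\log(1+r)\Bigr\}.
$$
Then $0=\eta_N\le\eta_a\le\eta_0\le\frac18\log(1+\lambda_A/\mu_B)$, and $\eta_0=O(1)$. The *score rule* prescribes staying if and only if $W(a)+b+1\le L$.

**Theorem 3.3.** *For all parameters and all states $(a,b)$, in equilibrium Beatrice*

- *stays if $W(a)+b+1\le L$;*
- *leaves if $W(a)+b+1>L+\eta_a$.*

*Equivalently,*
$$
\lfloor L-W(a)\rfloor^+\le J(a)\le\lfloor L-W(a)+\eta_a\rfloor^+. \tag{3.3}
$$
*The statement becomes false if the constant in $\frac18\log(1+rg_a)$ is lowered.*

*Proof.* For $z\in[0,1]$, let
$$
\Psi(z,x)=\frac{\log(1+zx)}{\log(1+x)}\quad(x>0),\qquad\Psi(z,0)=z.
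$$
We first examine one step of the iteration. Fix $v\ge0$, put $v'=F(v)$, and let $h'$ be the right derivative of $h$. For $u\in[v,v']$, define
$$
z(u)=\frac{v'-u}{rh(u)},\qquad Q(u)=\Phi(u)+\Psi\bigl(z(u),rh'(u)\bigr).
$$
Since $h$ is nondecreasing, $z(u)\in[0,1]$. Also $z(v)=1$ and $z(v')=0$, so
$$
Q(v)=\Phi(v)+1,\qquad Q(v')=\Phi(v').
$$

If $u\in[D_k,D_{k+1})$ with $k<N$, then $1+z(u)rg_k=H_k(v')/H_k(u)$. Hence
$$
Q(u)=W(k)+\frac{\log\bigl(H_k(v')/s_k\bigr)}{\log(1+rg_k)},
$$
which does not depend on $u$. If $u\ge D_N$, then $Q(u)=W(N)+(v'-D_N)/(rs_N)$, which is again constant.

So $Q$ changes only at the points $D_k\in(v,v']$, where it drops by
$$
\delta_k=\Psi\bigl(z(D_k),rg_{k-1}\bigr)-\Psi\bigl(z(D_k),rg_k\bigr).
$$
Therefore
$$
\Phi(F(v))=\Phi(v)+1-\sum_{k:\,v<D_k\le F(v)}\delta_k. \tag{3.4}
$$
Whatever the value of $z(D_k)$, Lemma A.1 gives
$$
0\le\delta_k\le\min\Bigl\{1,\ \frac18\log\frac{1+rg_{k-1}}{1+rg_k}\Bigr\}. \tag{3.5}
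$$

Now sum (3.4) along the increasing orbit $D_a,F(D_a),\dots,F^b(D_a)$. Only indices $k\in\{a+1,\dots,N\}$ occur, and each occurs at most once. Thus
$$
\Phi\bigl(F^{b+1}(D_a)\bigr)=W(a)+b+1-\delta,
$$
where $0\le\delta\le\frac18\log(1+rg_a)$, because the logarithms in (3.5) telescope.

We may instead bound $\delta_N$ by $1$ and telescope the other terms. Since $g_0-g_{N-1}\le1$ by (3.1), this gives
$$
\delta\le1+\frac18\log\frac{1+rg_0}{1+rg_{N-1}}\le1+\frac18\log(1+r).
$$
Hence $0\le\delta\le\eta_a$. By Lemma 3.1, Beatrice stays if and only if $W(a)+b+1-\delta\le L$. This proves both implications.

For the last assertion, take $N=1$ and $r=R=2$. Then $F(0)=R$, so Beatrice stays in state $(0,0)$, where her score is $1$. As $\rho\to0$,
$$
L=\frac{\log(1+\rho)}{\log(1+2\rho)}+\frac1{2(1+\rho)}=1-\frac\rho4+O(\rho^2).
$$
So $(1-L)/\log(1+rg_0)\to1/8$. ∎

The next corollary explains why $w_k$ is an exchange rate. When the $A$-queue grows from $a$ to $a'$, a full $B$-queue loses $J(a)-J(a')$ customers.

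**Corollary 3.4.**

(i) *If $a<a'\le N$ and $J(a')\ge1$, then*
$$
\Bigl|J(a)-J(a')-\sum_{k=a}^{a'-1}w_k\Bigr|<1+\eta_0 .
$$

(ii) *The sequence $(w_k)_{k\ge0}$ in (1.1) lies between $1$ and $1/r$ and converges to $1/\sigma$. It is strictly decreasing if $r>1$ and strictly increasing if $r<1$. If $\rho>1$ and $r\ne1$, then $\sigma$ lies strictly between $1$ and $r$.*

*Proof.* Whenever $J(a)\ge1$, (3.3) gives $-1<J(a)+W(a)-L\le\eta_0$. Applying this to $a$ and $a'$ proves (i).

For (ii), let $\omega(g)=\log(1+g)/\log(1+rg)$, with $\omega(0)=1/r$. Then
$$
\omega(g)=\Psi(1/r,rg)\ \text{ if }r\ge1,\qquad\omega(g)=1/\Psi(r,g)\ \text{ if }r\le1. \tag{3.6}
$$
We have $w_k=\omega(\rho\pi_k)$, and $\rho\pi_k$ decreases strictly to $g_\infty=(\rho-1)^+$. Moreover, $\omega(g_\infty)=1/\sigma$. The claims now follow from Lemma A.1. ∎

**Remark 3.5.** If $r=1$, then $w_k=1$ and $F(D_k)=D_{k+1}$ for $k<N$. Along the orbit of $D_a$, every $z(D_k)$ in the proof of Theorem 3.3 is then zero, so $\delta=0$. Beatrice stays if and only if $a+b+1\le L$, which is the rule of Afèche and Sarhangian (2026).

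**Example 3.6.** Take $\lambda_A=0.3$, $\mu_A=0.8$, $\mu_B=0.6$, $R_B/C_B=20.5$, and $N=5$, as in one of the numerical examples of D'Andrea and Scarsini (2025). Then
$$
\bigl(W(0),\dots,W(5)\bigr)\approx(0,\ 0.79,\ 1.55,\ 2.30,\ 3.05,\ 3.80),\qquad L\approx8.20,\qquad\eta_0<0.06.
$$
The two sides of (3.3) coincide for every $a$, and they give $J=(8,7,6,5,5,4)$.

## 4 Sharp Bounds for Linear Approximation

Following D'Andrea and Scarsini (2025), define
$$
\mathcal E(K)=\inf_{\alpha,\beta\in\mathbb R}\ \sup_{b\ge0}\ \bigl|K(b)-[\alpha+\beta b]_{-1}^N\bigr|.
$$
We assume $K(0)\ge0$, since otherwise no $B$-customer ever joins. Put
$$
\gamma=\frac{r-1}2,\qquad q=\min\{\rho,1/\rho\},\qquad t_a=\sum_{j=0}^aq^j,\qquad n=t_{K(0)}.
$$
Thus $n\le K(0)+1$, with equality if $\rho=1$, and $n\le1/(1-q)$ if $\rho\ne1$.

### 4.1 The Logarithmic Correction

**Lemma 4.1.**

(i) *For $1\le a\le N$, the number $\sigma W(a)-a$ lies between $0$ and $\gamma(1+\log t_{a-1})$.*

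(ii) *For $0\le a\le N$, we have $\sigma W(a)=a+\gamma\log t_a+O(1)$.*

*Proof.* For $k<N$, let $e_k=g_k-g_\infty$. Then $e_k=q^{k+1}/t_k$ if $\rho\le1$, and $e_k=q^k/t_k$ if $\rho\ge1$. In either case,
$$
\log\frac{t_{k+1}}{t_k}\le e_k\le\min\Bigl\{q^k,\frac1{k+1}\Bigr\},\qquad\text{and}\qquad e_k\le\log\frac{t_k}{t_{k-1}}\ \text{ for }k\ge1.
$$
Summing, for $a\ge1$,
$$
\log t_a\le\sum_{k<a}e_k\le1+\log t_{a-1}. \tag{4.1}
$$

(i) By (4.1), it suffices to show that $\sigma w_k-1$ lies between $0$ and $\gamma e_k$. If $r\ge1$, then (3.6) and Lemma A.1 give $0\le\omega'\le\gamma/r$ and $\sigma\le r$. The claim follows because $\sigma w_k-1=\sigma(\omega(g_k)-\omega(g_\infty))$. If $r<1$, the same lemma gives
$$
0\le1-\sigma w_k=\frac{\Psi(r,g_k)-\Psi(r,g_\infty)}{\Psi(r,g_k)}\le\frac{r(1-r)e_k/2}{r}=|\gamma|e_k.
$$

(ii) The function $\omega$ is smooth on $[0,\infty)$ and bounded away from zero. Its first two derivatives tend to zero at infinity, so they are bounded. Hence $\chi=\omega'/\omega$ is bounded and Lipschitz, and Taylor's formula gives
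$$
\sigma w_k=1+\chi(g_\infty)e_k+O(e_k^2).
$$
Expanding $\omega$ at zero shows that $\chi(0)=\gamma$.

If $\rho\le1$, then $g_\infty=0$. If $\rho>1$, then $\chi(g_\infty)-\gamma=O(\min\{1,\rho-1\})=O(1-q)$, while $\sum_ke_k\le1/(1-q)$. In both cases $\sum_ke_k^2\le2$, and so
$$
\sigma W(a)=a+\gamma\sum_{k<a}e_k+O(1).
$$
Now apply (4.1). ∎

By Theorem 3.3 and Lemma 4.1, the boundary between staying and leaving is, up to $O(1)$, the curve
$$
a+\sigma(b+1)+\frac{r-1}{2}\log t_a=\sigma L .
$$
The sign of the correction has an informal explanation. A customer who is free to leave benefits from variability, so she prefers a given expected workload to consist of a few long jobs.

### 4.2 The Error of the Best Linear Approximation

**Theorem 4.2.** *Let $y_b=\sigma(L-b-1)$ and $\Gamma=\gamma(1+\log n)$. For every $b\ge0$,*
$$
\bigl[y_b-1-\Gamma^+\bigr]_{-1}^N\le K(b)\le\bigl[y_b+\Gamma^-+\sigma\eta_0\bigr]_{-1}^N. \tag{4.2}
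$$
*Consequently,*
$$
\mathcal E(K)\le\frac{|r-1|}4(1+\log n)+\frac{1+\sigma\eta_0}2=\frac{|r-1|}4\log n+O(1). \tag{4.3}
$$
*Conversely, if $n\ge3$, then*
$$
\mathcal E(K)\ge\frac{|r-1|}4\bigl(\log n-2\log\log n\bigr)-O(1). \tag{4.4}
$$

*Proof.* Beatrice stays in state $(K(b),b)$ and leaves in state $(K(b)+1,b)$, whenever these states exist. Theorem 3.3 therefore gives
$$
y_b\ge\sigma W(K(b))-\sigma\eta_0\ \text{ if }K(b)\ge0,\qquad
y_b<\sigma W(K(b)+1)\ \text{ if }K(b)<N. \tag{4.5}
$$
By Lemma 4.1(i), $-\Gamma^-\le\sigma W(a)-a\le\Gamma^+$ for $0\le a\le\min\{K(0)+1,N\}$. Substituting this into (4.5) proves (4.2). Truncation is nondecreasing and $1$-Lipschitz, so the line halfway between the two lines in (4.2) yields (4.3).

For the lower bound we establish two facts.

*Bounded steps.* Suppose that $K(b)>K(b+1)$. Applying (4.5) at $b$ and $b+1$ gives $W(K(b))-W(K(b+1)+1)<1+\eta_0$. Since $w_k\ge\min\{1,1/r\}$,
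$$
K(b)-K(b+1)=O(1). \tag{4.6}
$$
By (4.2), $K$ eventually equals $-1$. So every point of $[0,K(0)]$ is within $O(1)$ of a value of $K$.

*A three-point inequality.* Let $n$ exceed a sufficiently large constant depending on $r$. Suppose that the values $k_i=K(b_i)$, for $i=1,2,3$, satisfy
$$
\log n\le k_1,\qquad2k_1\le k_2,\qquad k_2\log n\le k_3\le n/2. \tag{4.7}
$$
We claim that every affine function $G$ satisfies
$$
\max_i|G(b_i)-k_i|\ge\frac{|\gamma|}2\log\frac{k_2}{k_1}-O(1). \tag{4.8}
$$

Since $q\ge1-1/n$, we have $q^j\ge1/2$ for $j\le n/2$. Hence $\log t_{k_i}=\log k_i+O(1)$. Also $k_i<n-1\le N$. So (4.5) and Lemma 4.1(ii) give
$$
y_{b_i}=k_i+\gamma\log k_i+O(1).
$$
In particular, $y_{b_2}=(1-\vartheta)y_{b_1}+\vartheta y_{b_3}$ for some $\vartheta\in(0,1)$ with $\vartheta=O(1/\log n)$.

For a triple $f=(f_1,f_2,f_3)$, put $P(f)=f_2-(1-\vartheta)f_1-\vartheta f_3$. The functional $P$ vanishes on constants and on $(y_{b_i})$, hence also on $(G(b_i))$. Therefore
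$$
P\bigl(G(b_i)-k_i\bigr)=P\bigl(y_{b_i}-k_i\bigr)=\gamma\log\frac{k_2}{k_1}-\gamma\vartheta\log\frac{k_3}{k_1}+O(1)=\gamma\log\frac{k_2}{k_1}+O(1).
$$
Since $|P(f)|\le2\max_i|f_i|$, this proves (4.8).

We can now prove (4.4), for which we may assume that $n$ is large. By (4.6), there are levels with
$$
k_1=(2+|\gamma|)\log n+O(1),\qquad k_2=\frac n{4\log n}+O(1),\qquad k_3=\frac n3+O(1).
$$
These values satisfy (4.7). Choose an affine $G$ whose truncation has error at most $\mathcal E(K)+1$. By (4.3), this error is smaller than the distance from each $k_i$ to $\{-1,N\}$. So the truncation is inactive at the three levels, and (4.8) gives (4.4). ∎

**Corollary 4.3.** *Fix $r\ne1$.*

(i) *Along a sequence of games, $\mathcal E(K)\to\infty$ if and only if $\rho\to1$ and $K(0)\to\infty$.*

(ii) *If $\rho=1$, then $\mathcal E(K)\sim\frac{|r-1|}4\log K(0)$ as $K(0)\to\infty$.*

(iii) *The supremum of $\mathcal E(K)$ over all $\rho$ and $R$ is asymptotic to $\frac{|r-1|}4\log N$ as $N\to\infty$.*

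*Proof.* We have $n\to\infty$ if and only if $q\to1$ and $K(0)\to\infty$. If $\rho=1$, then $n=K(0)+1$. Finally, $n\le N+1$, with equality when $\rho=1$ and $R\ge F(D_N)$. Apply Theorem 4.2. ∎

## 5 The Cost of Linear Rules

A *rule* is a weakly decreasing function $\kappa$ from levels to $\{-1,\dots,N\}$. It prescribes staying if and only if $a\le\kappa(b)$. It is *linear* if $\kappa(b)=[\lfloor\alpha-\beta b\rfloor]_{-1}^N$ for some $\alpha\in\mathbb R$ and $\beta\ge0$.

Suppose that all $B$-customers follow $\kappa$. Let $u_b$ be Beatrice's payoff in state $(0,b)$, with $u_{-1}=R$. Nobody ahead of her leaves while she stays, so $u_b\le v_b$. Define the *loss* of the rule by
$$
\Lambda(\kappa)=\sup_{b\ge0}\,(v_b-u_b).
$$
It is measured in units of $C_B/\mu_A$, the cost of waiting through one $A$-service.

**Theorem 5.1.** *Fix $r\ne1$, and consider games with $\rho=1$ and $N\ge2K(0)$. As $K(0)\to\infty$,*
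$$
\inf_{\kappa\text{ linear}}\Lambda(\kappa)\sim\frac{(r-1)^2}{32}\log^2K(0),
$$
*whereas the loss of the score rule is $O(1)$.*

*Proof.* Here $n=K(0)+1$, and we take $n$ large. Write $\varepsilon_b=v_b-u_b$, so that $\varepsilon_{-1}=0$.

If $\kappa(b)=k\ge0$, then
$$
u_{b-1}=u_b+rH_k(u_b). \tag{5.1}
$$
To see this, note that under a fixed threshold $k$, the payoff $u_b$ is an affine function of $u_{b-1}$. When $u_{b-1}\in F([D_k,D_{k+1}))$, that threshold is optimal, and (5.1) holds by Lemma 3.1. So it holds for every value of $u_{b-1}$.

Since $\rho=1$, we have $D_k=k(k+1)/2$ and $H_N=N+1$. For $0\le k<N$, we have $g_k=1/(k+1)$ and
$$
H_k\Bigl(\frac{x^2}2\Bigr)=\frac12+x+\frac{(k+1-x)^2}{2(k+1)}. \tag{5.2}
$$
Put $x_b=\sqrt{2v_b}$. If $K(b)\ge0$, then Lemma 3.1 and (5.2) give
$$
|K(b)+1-x_b|\le1,\qquad 0\le h(v_b)-\frac12-x_b\le\frac1{2(K(b)+1)}. \tag{5.3}
$$

*Upper bounds.* We claim that if $\kappa(b)<N$ and $|\kappa(b)-K(b)|\le E$ for all $b$, then
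$$
\Lambda(\kappa)\le(E+1)^2/2. \tag{5.4}
$$
If $\kappa(b)=-1$, then $\varepsilon_b=v_b\le D_{K(b)+1}\le(E+1)^2/2$. If $\kappa(b)=k\ge0$, then (5.1) can be rewritten as
$$
\varepsilon_b=\frac{\varepsilon_{b-1}+rg_kZ_b}{1+rg_k},\qquad Z_b=(k+1)\Bigl(H_k(v_b)-\frac{v_{b-1}-v_b}r\Bigr).
$$
When $K(b)\ge0$, we have $v_{b-1}-v_b=rh(v_b)$, so $Z_b\le(k+1-x_b)^2/2$ by (5.2) and (5.3). When $K(b)=-1$, we have $Z_b\le(k+1)H_k(0)=(k+1)(k+2)/2$. In both cases $Z_b\le(E+1)^2/2$, and (5.4) follows by induction on $b$.

Rounding down the line used for (4.3) gives a linear rule with $E=\frac{|r-1|}4\log n+O(1)$. It stays below $N$ because $N\ge2K(0)$. So (5.4) gives the required upper bound for linear rules.

The score rule satisfies $0\le K(b)-\kappa(b)\le1+\eta_0\max\{1,r\}$, by Theorem 3.3 and $w_k\ge\min\{1,1/r\}$. Its loss is therefore $O(1)$.

*Lower bound.* Let $\kappa$ be a linear rule with loss $\Lambda$. We may assume $\Lambda\le(r-1)^2\log^2n$. Fix $\zeta\in(0,1)$ and put
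$$
\xi=\sqrt{2(1+\zeta)\Lambda+2}=O(\log n).
$$
For $\tau\in[\log^4n,\ n/(2\log n)]$, let $I_\tau$ be the interval of levels $b$ with $\tau\le K(b)\le\tau\log n$. We claim that, if $n$ is large in terms of $r$ and $\zeta$, then
$$
|\kappa(b)-K(b)|<\xi+2\quad\text{for some }b\in I_\tau. \tag{5.5}
$$

Suppose not, and let $b\in I_\tau$. Then $u_b\ge\tau^2/2-\Lambda>0$, so $k=\kappa(b)\ge0$. Put $x=\sqrt{2u_b}$. We have $0\le x_b-x\le\Lambda/x\le1$. By (5.3), $|K(b)+1-x|\le2$, and hence $|k+1-x|\ge\xi$. It follows that
$$
H_k(u_b)\ge\frac12+x+\frac{\xi^2}{2(x+\xi)}.
$$
For $k<N$ this comes from (5.2), because $y^2/(x+y)$ increases in $y\ge0$. For $k=N$ it holds because $N\ge2(n-1)$ and $x\le n/2+3$.

Using (5.1) and (5.3), we obtain
$$
\begin{aligned}
\frac{\varepsilon_b-\varepsilon_{b-1}}r=H_k(u_b)-h(v_b)
&\ge\frac{\xi^2}{2(x+\xi)}-\frac\Lambda x-\frac1{2(K(b)+1)}\\
&=\frac1{K(b)}\Bigl(\frac{\xi^2}2-\Lambda-\frac12+O\Bigl(\frac{\log^3n}\tau\Bigr)\Bigr)
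\ \ge\ \frac{\zeta\Lambda+1/4}{K(b)}.
\end{aligned}
$$
By (4.6), $\sum_{b\in I_\tau}1/K(b)\ge c\log\log n$ for some $c>0$ depending only on $r$. On the other hand, the increments $\varepsilon_b-\varepsilon_{b-1}$ sum to at most $\Lambda$ over $I_\tau$. Thus
$$
\Lambda\ge rc\,(\zeta\Lambda+1/4)\log\log n,
$$
which is impossible for large $n$. This proves (5.5).

Apply (5.5) with $\tau=\log^4n$, with $\tau=n/(2\log^3n)$, and with $\tau=n/(2\log n)$. The three resulting levels satisfy (4.7), and $k_2/k_1\ge n/(2\log^8n)$. At these levels $\kappa$ lies strictly between $-1$ and $N$, so it is within $1$ of the affine function that defines it. By (4.8),
$$
\xi+3\ge\frac{|r-1|}4(\log n-8\log\log n)-O(1).
$$
Therefore
$$
\Lambda\ge(1-o(1))\,\frac{(r-1)^2\log^2n}{32(1+\zeta)},
$$
uniformly over linear rules. Letting $\zeta\to0$ completes the proof. ∎

## Appendix A. A Ratio of Logarithms

We use Hoeffding's lemma in the following form. If $X$ takes values in $[0,1]$ and $p\in\mathbb R$, then
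$$
\mathsf E\,e^{-pX}\le e^{-p\,\mathsf EX+p^2/8}.
$$

**Lemma A.1.** *For $z\in[0,1]$, the function $\Psi(z,\cdot)$ is continuous on $[0,\infty)$ and takes values in $[z,1]$. For $x>0$,*
$$
0\le\partial_x\Psi(z,x)\le\min\Bigl\{\frac{z(1-z)}2,\ \frac1{8(1+x)}\Bigr\}.
$$
*The first inequality is strict if $0<z<1$.*

*Proof.* Continuity and the bound $\Psi\le1$ are clear. Put $p=\log(1+x)$. Differentiation gives
$$
\begin{aligned}
(1+x)(1+zx)\,p^2\,\partial_x\Psi&=z(1+x)\log(1+x)-(1+zx)\log(1+zx)\\
&=z\int_0^x\log\frac{1+y}{1+zy}\,dy.
\end{aligned}
$$
This proves the claims about the sign of the derivative, and hence $\Psi\ge z$.

By concavity, $\log(1+zy)\ge z\log(1+y)$. So the last expression is at most
$$
z(1-z)(1+x)\int_0^x\frac{\log(1+y)}{1+y}\,dy=\frac{z(1-z)}2(1+x)\,p^2.
$$
This gives the first upper bound.

For the second, let $X$ be a Bernoulli variable with mean $z(1+x)/(1+zx)$. Then
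$$
(1+x)\,p\,\partial_x\Psi=\mathsf EX-\Psi,\qquad\mathsf E\,e^{-pX}=\frac1{1+zx}=e^{-p\Psi}.
$$
Hoeffding's lemma yields $\mathsf EX-\Psi\le p/8$, and so $\partial_x\Psi\le1/(8(1+x))$. ∎
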